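\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\slow}{\mathrm{s}}
\newcommand{\fast}{\mathrm{f}}

\begin{document}

\begin{center}
{\bf\Large Complex EXTRA stochastic gradient Langevin dynamics:\\[3pt]
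decentralized sampling with exponentially small bias}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Decentralized stochastic gradient Langevin dynamics lets a network of agents sample from a posterior distribution while each agent keeps its own data. With a constant stepsize $\eta$, such algorithms carry three biases, caused by the network, by mini-batching and by time discretization. In optimization, the EXTRA algorithm is exact, but the guarantees for its Langevin counterparts leave an error of order $\sqrt\eta$ at each agent. We show that all three biases can be removed to every order in $\eta$ by running EXTRA over the complex numbers. The dual variable receives imaginary noise, the stepsize receives a random phase, and Gaussian noise is replaced by Laplace noise. The algorithm is a single loop with one stochastic gradient and one communication round per iteration. It has no Metropolis test and no inner consensus routine. For strongly convex analytic component functions, including Bayesian linear and logistic regression, every agent obtains real samples whose law comes within $\exp(-c\eta^{-1/8})$ of the posterior in total variation and 2-Wasserstein distance. Accuracy $\ep$ thus takes $\mathrm{polylog}(1/\ep)$ iterations, whereas real schemes that are linear in the stochastic gradients need $\Omega(1/\ep)$. For linear regression, posterior moments up to any prescribed order are reproduced exactly in the limit, at a fixed stepsize that does not depend on the size of the additive gradient noise.
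\end{abstract}

\section{Introduction}

Data are increasingly held by many devices that can talk to a few neighbors but cannot pool their records. Optimization in this setting is well understood, and one of its central facts is that decentralization need not cost accuracy. The EXTRA algorithm \cite{SLWY15} converges to the exact minimizer with a constant stepsize, using one gradient and one communication round per iteration. This paper looks for the counterpart of that fact in Bayesian inference.

There are $N\ge2$ agents on a connected undirected graph. Agent $i$ has access to a component function $f_i:\R^d\to\R$, typically the negative log-likelihood of its data plus a share of the negative log-prior. Every agent wants samples from
\begin{equation}
\pi(x)\propto e^{-f(x)},\qquad f:=\sum_{i=1}^Nf_i .
\end{equation}
G\"urb\"uzbalaban, Islam, Wang and Zhu \cite{GIWZ24} combined EXTRA with stochastic gradient Langevin dynamics (SGLD), with the aim of producing the exact target. Their guarantee, like those for decentralized SGLD (DE-SGLD) \cite{GGHZ21} and the later DIGing-SGLD \cite{BGKZZ25}, is convergence to an $\mathcal O(\sqrt\eta)$ neighborhood of $\pi$. It gives $\tilde{\mathcal O}(\ep^{-2})$ iterations for accuracy $\ep$.

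Three obstacles stand in the way. Private Langevin noise keeps the agents apart, so their gradients are never evaluated at a common point. Mini-batching adds noise of unknown law. Time is discretized. We leave all three perturbations in place and arrange for their effects to cancel. We make three contributions.

First, we introduce \emph{complex EXTRA SGLD}. It rests on two observations. The Lagrange multiplier of EXTRA enforces consensus in distribution only if it is driven by \emph{imaginary} noise. In addition, a random complex stepsize combined with Laplace noise discretizes a Langevin equation without changing its stationarity equation, whatever the law of the gradient noise. We prove that each agent can turn its complex iterate into a real sample whose bias is at most $\exp(-c\eta^{-1/8})$ (Theorem~\ref{thm:main}). To our knowledge, this is the first single-loop decentralized Langevin algorithm whose bias is smaller than every power of the stepsize. The stepsize does not depend on how far apart the local minimizers are.

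Second, we show that posterior expectations can be read directly from the complex iterates at larger stepsizes (Theorem~\ref{thm:moments}). For linear regression with mini-batches, the stationary bias of the moments is exactly zero (Theorem~\ref{thm:exact}).

Finally, we show that no tuning of the algorithms in \cite{GGHZ21,GIWZ24,BGKZZ25} can match these results. Every real scheme that is linear in the stochastic gradients needs $\Omega(1/\ep)$ iterations, however much it communicates (Proposition~\ref{prop:comparison}).

The price is that the $f_i$ must be analytic and that the bounds have large polynomial factors in the other parameters. Section~\ref{sec:comparison} compares this with double-loop methods.

\section{Preliminaries and Background}

\paragraph{Langevin algorithms.}
The diffusion $dX_t=-\nabla f(X_t)dt+\sqrt2\,dW_t$ has invariant law $\pi$. SGLD \cite{WT11} is its Euler discretization with a stochastic gradient, and has a bias of first order in $\eta$ \cite{VZT16}. Noise correction can raise the order to two \cite{YWLK26}. Wibisono \cite{Wib18} attributes the discretization bias to the pairing of a forward step for the drift with an exact flow, rather than a backward step, for the noise. High accuracy with stochastic gradients is known in the centralized setting through thinning \cite{BFR19} and rejection sampling \cite{CCDR26}. It requires light-tailed gradient noise \cite{CCDR26}.

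\paragraph{Decentralized setting.}
Let $W$ be a symmetric doubly stochastic matrix whose off-diagonal entries are positive exactly on the edges. Put
\[
\cU:=\tfrac12(I_N-W)\otimes I_d,\qquad U:=\cU^{1/2},\qquad J:=\tfrac1N1_N1_N^T\otimes I_d .
\]
Then $0\preceq\cU\preceq I$, and the kernel of $\cU$ is the range of $J$. Let $\gamma\in(0,1]$ be the smallest nonzero eigenvalue of $\cU$. We write $F(x_1,\dots,x_N):=\sum_if_i(x_i)$ and $\mathbf a:=1_N\otimes a$, and $x_*$ is the minimizer of $f$.

\paragraph{Inexactness and exact algorithms.}
EXTRA is gradient descent--ascent on an augmented Lagrangian for the constraint $Ux=0$; see \cite{Jak19}. Its dual variable cancels the heterogeneity $\nabla F(\mathbf x_*)$. Exactness does not carry over to sampling: adding real noise to a primal--dual method generally gives the wrong primal marginal \cite{BEKW24}.

\paragraph{Decentralized Langevin algorithms.}
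Besides the works above, \cite{PBGG20} uses decreasing stepsizes and \cite{KCJJ23} adds a Metropolis step to a decentralized Hamiltonian method with deterministic gradients. With a central server and exact gradients, \cite{LWLS26} needs $\tilde{\mathcal O}(\ep^{-2/3})$ rounds, and logarithmically many when the heterogeneity is below the target accuracy.

\paragraph{Complex-valued methods.}
Complex Langevin dynamics was proposed by Parisi \cite{Par83} and Klauder \cite{Kla84} for oscillatory integrals. Polymer field theory uses it with imaginary multiplier fields \cite{GF01}. It can converge to a wrong limit. Its formal justification is an interpolation argument \cite{ASS10}, and our Theorem~\ref{thm:key} is a rigorous discrete-time version of that argument for our chain. We also borrow two identities from the theory of measurement errors: imaginary Gaussian noise undoes real Gaussian noise \cite{Ste89}, and a second-order differential operator undoes Laplace noise \cite{HT03}. Deterministic complex stepsizes \cite{CCDV09} and postprocessing \cite{Vil15} are known ways to raise the order of an integrator.

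\paragraph{Notations.}
The imaginary unit is $\ii$. For complex vectors, $|x|$ is the Hermitian norm, $x^Ty$ involves no conjugation, and $\langle x,y\rangle:=\re\overline x^Ty$. We write $\|X\|_p:=(\E|X|^p)^{1/p}$ and $\pi(\phi):=\int\phi\,d\pi$. The symbols $\partial$ and $\bar\partial$ denote the Wirtinger gradients. The tube $\T_r:=\{x\in\mathbb C^d:|\im x|\le r\}$ has Euclidean projection $\Pi_r$. The letter $C$ denotes universal constants that may change from line to line.

\section{Complex EXTRA Langevin Algorithms}\label{sec:alg}

\begin{assumption}\label{ass:f}
There are $r\in(0,\infty]$ and $L\ge\mu>0$ such that each $f_i$ extends holomorphically to a neighborhood of $\T_r$, and $\|\nabla^2f_i(x)-LI_d\|\le L-\mu$ on $\T_r$.
\end{assumption}

At real points this says $\mu I\preceq\nabla^2f_i\preceq(2L-\mu)I$. Conversely, suppose that $f_i$ is $2\mu$-strongly convex and $L$-smooth on $\R^d$, and has a holomorphic Hessian bounded by $L'$ on $\T_{r'}$. The Schwarz lemma then gives Assumption~\ref{ass:f} with $r=\mu r'/(2L')$.

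\begin{assumption}\label{ass:noise}
At iteration $k$, agent $i$ can evaluate $\widetilde\nabla f_i(\cdot,\zeta_i^{(k)})$, where the $\zeta^{(k)}$ are i.i.d.\ in $k$. Each such map is holomorphic and $2L$-Lipschitz on $\T_r$ and real on $\R^d$. Its mean is $\nabla f_i$, and $\|\widetilde\nabla f_i(x_*,\zeta_i^{(k)})-\nabla f_i(x_*)\|_p\le p\sigma$ for all $p\ge2$.
\end{assumption}

Section~\ref{sec:examples} verifies both assumptions for linear and logistic regression. \emph{From now on we rescale $x$ so that $\mu=1$.} Thus $L$ is the condition number, and $r,\sigma$ stand for $\sqrt\mu\,r$ and $\sigma/\sqrt\mu$. The next three paragraphs motivate the algorithm and are not used as proofs.

\paragraph{The network bias.}
The target is the restriction of $e^{-F(y)}$ to $\{Uy=0\}$. By Fourier inversion, this restriction is obtained by integrating
\[
\exp\left(-F(y)-\tfrac\alpha2y^T\cU y-\alpha q^TUy\right)
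\]
over \emph{imaginary} $q$. The exponent is minus the augmented Lagrangian. Along an imaginary direction, Langevin dynamics becomes gradient ascent with imaginary noise. So EXTRA already has the right drift, and what it lacks is imaginary noise in the dual update.

\paragraph{The mini-batch and discretization biases.}
Let $\omega=2e^{\ii\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then
\begin{equation}\label{eq:omega}
\E\,\omega=1,\qquad \E\,\omega^j=0\quad(j\ge2).
\end{equation}
Hence $\E\psi(x-\eta\omega\widetilde\nabla f(x))=\psi(x)-\eta\nabla f(x)^T\nabla\psi(x)$ for every polynomial $\psi$. Only the mean of the stochastic gradient survives. Next, let $\tau$ be standard exponential and $w$ standard Gaussian. Adding $\sqrt{2\eta\tau}\,w$ acts on functions as $(1-\eta\Delta)^{-1}$. The two steps together have transition operator
\[
(1-\eta\nabla f^T\nabla)(1-\eta\Delta)^{-1}=1+\eta(\Delta-\nabla f^T\nabla)(1-\eta\Delta)^{-1},
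\]
and the second term has mean zero under $\pi$ for every $\eta$.

\paragraph{Real samples.}
We let the network sample $\pi$ convolved with an imaginary Gaussian, and add the matching real Gaussian at the end. For this we write $x=y+\theta u$, where $u$ is a second consensus variable, integrated over imaginary values, with its own multiplier $\hat q$. The potential becomes
\begin{equation}\label{eq:S}
S(y,q,u,\hat q):=F(y+\theta u)+\alpha\left(\tfrac12y^T\cU y+q^TUy-\tfrac12u^Tu-\hat q^TUu\right).
\end{equation}
The imaginary Gaussian has scale $s:=\theta/\sqrt{\alpha N}$. Since $u$ moves much faster than the average of $y$, it turns out that $|\im y_i|$ can be made much smaller than $s$. The Gaussian density centered at the complex point $y_i$ then has an almost nonnegative real part, which can be sampled.

\paragraph{The algorithm.}
Fix $\eta,\alpha>0$ and $\theta\ge1$. Start from a deterministic $y^{(0)}\in\R^{Nd}$ and $u^{(0)}=v^{(0)}=\hat v^{(0)}=0$. At iteration $k$, agent $i$ computes
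\[
x_i^{(k)}=y_i^{(k)}+\theta u_i^{(k)},\qquad
g_i^{(k)}=\widetilde\nabla f_i\big(\Pi_rx_i^{(k)},\zeta_i^{(k)}\big)+L\big(x_i^{(k)}-\Pi_rx_i^{(k)}\big).
\]
The projection is a safeguard that is inactive inside $\T_r$. \emph{Complex EXTRA SGLD} is the recursion
\begin{equation}\label{eq:alg}
\begin{aligned}
y^{(k+1)}&=y^{(k)}-\eta\omega_k\big(g^{(k)}+\alpha\,\cU y^{(k)}+\alpha v^{(k)}\big)+\sqrt{2\eta\tau_k}\,w_1^{(k)},\\
v^{(k+1)}&=v^{(k)}+\eta\omega_k\alpha\,\cU y^{(k)}+\ii\sqrt{2\eta\tau_k}\,w_2^{(k)},\\
u^{(k+1)}&=u^{(k)}-\eta\omega_k\big(-\theta g^{(k)}+\alpha u^{(k)}+\alpha\hat v^{(k)}\big)+\ii\sqrt{2\eta\tau_k}\,w_3^{(k)},\\
\hat v^{(k+1)}&=\hat v^{(k)}+\eta\omega_k\alpha\,\cU u^{(k)}+\sqrt{2\eta\tau_k}\,w_4^{(k)} .
\end{aligned}
\end{equation}
Here $w_1^{(k)},w_3^{(k)}\sim\mathcal N(0,I_{Nd})$ and $w_2^{(k)},w_4^{(k)}\sim\mathcal N(0,\cU)$. The scalars $\omega_k,\tau_k$ are copies of $\omega,\tau$, and form a common stepsize schedule that does not depend on the data. All these variables and the $\zeta^{(k)}$ are independent.

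The update is local. If agent $i$ sends a standard Gaussian vector $w_{ij}$ to each neighbor $j$, the vectors $\frac12\sum_{j\ne i}\sqrt{W_{ij}}(w_{ij}-w_{ji})$ have joint law $\mathcal N(0,\cU)$. An iteration thus needs one exchange of $6d$ real numbers per neighbor.

If we set $\omega_k=\tau_k=1$, $u\equiv0$ and $w_2\equiv0$ and eliminate $v$, we recover the two-step EXTRA SGLD recursion of \cite{GIWZ24}. Its mixing matrices are $I-h\cU$ and $hI+(1-h)(I-h\cU)$, where $h=\eta\alpha$.

\paragraph{The output.}
Whenever agent $i$ wants a sample, it puts $t=\im y_i^{(k)}/s$. It draws $\Gamma\sim\mathcal N(0,I_d)$ and keeps it with probability $\cos(t^T\Gamma)_+$, redrawing until one is kept. It returns
\begin{equation}\label{eq:readout}
X_i^{(k)}:=\re y_i^{(k)}+s\Gamma\in\R^d .
\end{equation}
This uses no data and no communication, and does not affect \eqref{eq:alg}. Since $\cos_+\ge(\cos+\cos^2)/2$, each draw is kept with probability at least $1/4$.

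\section{Convergence Analysis}

Assumptions~\ref{ass:f} and~\ref{ass:noise} hold throughout. Below, $C_1$ and $C_2$ are suitable universal constants, and $p$ is an accuracy parameter. Define
\[
\Upsilon:=\frac{NdL(1+\sigma)(1+r^{-1})}{\gamma},\qquad
D_0:=|y^{(0)}-\mathbf x_*|+|\nabla F(\mathbf x_*)|,\qquad
\Lambda:=p^3N(d+\sigma^2).
\]

\begin{theorem}\label{thm:main}
Let $p\ge C_2\log\Upsilon$, and choose
\begin{equation}\label{eq:params}
\theta^2=\frac{C_1p^4N^2d}{\gamma},\qquad
\alpha=\frac{C_1\theta^2p^3Nd\,(L^2+r^{-2})}{\gamma},\qquad
\frac1\eta=\frac{C_1\alpha pL^2(1+\sigma^2/d)}{\gamma}.
\end{equation}
Then for every agent $i$ and every $k\ge K:=8\eta^{-1}\big(p+\log(1+D_0)\big)$,
\[
\mathrm{TV}\big(\Law(X_i^{(k)}),\pi\big)\le e^{-p/5},\qquad
\mathcal W_2\big(\Law(X_i^{(k)}),\pi\big)\le e^{-p/25}.
\]
\end{theorem}

For a fixed problem, $\eta$ is proportional to $p^{-8}$. The bias is therefore at most $\exp(-c\eta^{-1/8})$, although the private noise keeps the agents' iterates at least of order $\sqrt\eta$ apart. Taking $p\asymp\log(\Upsilon/\ep)$ gives accuracy $\ep$ after
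\begin{equation}\label{eq:complexity}
K=\mathcal O\left(\frac{N^3d(d+\sigma^2)L^2(L^2+r^{-2})}{\gamma^3}\,\log^9\frac{\Upsilon(1+D_0)}{\ep}\right)
\end{equation}
iterations. Posterior means and predictive probabilities do not require the output step, and their cost is nearly linear in $N$ and $d$.

\begin{theorem}\label{thm:moments}
Let $p\ge C_2\log\Upsilon$ and $\theta=1$. Define $\alpha$ by the second formula in \eqref{eq:params}, and let $\eta^{-1}=C_1p\big(\alpha+(L^2+\gamma^{-2})\Lambda r^{-2}\big)$. If $\phi$ is holomorphic and $1$-Lipschitz on $\T_r$, then for every $i$ and every $k\ge8\eta^{-1}(p+\log(1+D_0))$,
\[
\big|\E\phi(x_i^{(k)})-\pi(\phi)\big|\le e^{-p/5}.
\]
\end{theorem}

When $r=\infty$, the stochastic gradients are affine by Liouville's theorem, and no bias is left.

\begin{theorem}\label{thm:exact}
Let $r=\infty$, $\theta=1$, $p\ge2$, $\alpha\ge C_1L^2/\gamma$ and $\eta\le1/(C_1p\alpha)$. For every polynomial $\phi$ of degree at most $p$, every $i$ and every $k$,
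\[
\big|\E\phi(x_i^{(k)})-\pi(\phi)\big|\le C_\phi\,(1-\eta/4)^k\big(D_0+\sqrt\Lambda\big)^p,
\]
where $C_\phi$ depends only on $p$ and the polynomial $\phi(x_*+\cdot)$.
\end{theorem}

\section{Comparison with Real-Valued Algorithms}\label{sec:comparison}

Call an algorithm a \emph{real linear scheme} if each query point and the output are real affine functions of earlier stochastic gradients. The coefficients and offsets may be random, but they are generated without access to the oracle. Communication is unrestricted. This class contains DE-SGLD and its underdamped version \cite{GGHZ21}, generalized EXTRA SGLD \cite{GIWZ24} and DIGing-SGLD \cite{BGKZZ25}, with any stepsize schedule and any number of gossip steps.

\begin{proposition}\label{prop:comparison}
Let $d=1$ and $f_i(x)=\frac12(x-m)^2$. Each query returns the gradient plus fresh $\mathcal N(0,\varsigma^2)$ noise. The values $m\in\{0,N^{-1/2}\}$ and $\varsigma\in\{0,\sigma\}$ are unknown. Consider an algorithm that makes $K\ge1$ queries per agent and has a real output $X$.

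(a) If it is a real linear scheme and $\mathcal W_2(\Law(X),\pi)\le\ep\le\frac14N^{-1/2}$ in all four cases, then $K\ge\sigma^2/(16\sqrt N\ep)$.

(b) For any algorithm, if $|\E X-m|\le\frac14N^{-1/2}$ and $\E(X-m)^2\le2/N$ in all four cases, then $K\ge\sigma^2/9$.
\end{proposition}

Part (a) and \eqref{eq:complexity} give an exponential separation in the dependence on $\ep$. Part (b) is a classical information bound. It shows that a real output cannot have even roughly the right mean and variance before order $\sigma^2$ iterations. By Theorem~\ref{thm:exact}, the complex iterates match both after a number of iterations that is logarithmic in $\sigma$. This is a statement about bias: the Monte Carlo variance of the complex estimates does grow with $\sigma$.

There is another route to $\mathrm{polylog}(1/\ep)$ iterations. The agents can emulate a centralized accept--reject sampler, such as that of \cite{CCDR26}, by reaching network-wide agreement before every decision. Such double-loop methods need no analyticity and have smaller polynomial factors than \eqref{eq:complexity}, and we do not claim to improve on their cost. Theorem~\ref{thm:main} shows that high accuracy is possible without agreement and without testing the chain's moves. This is what distinguishes EXTRA from gradient descent with an inner consensus loop.

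\section{Proof of the Main Results}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:moments}}

The proof has three parts. We show that (1) the chain contracts and stays almost real; (2) a contour integral of $e^{-S}$ represents $\pi$; and (3) the invariant law agrees with this integral on holomorphic functions, up to an exponentially small error. The technical results are proved in the appendices.

Translate so that $x_*=0$. Then subtract $\nabla f_i(0)^Tx$ from $f_i$, add $\nabla F(0)/\alpha$ to $v$, and subtract $\theta\nabla F(0)/\alpha$ from $\hat v$. This changes neither $f$ nor $(y,u)$, so we may assume $\nabla F(0)=0$. The dual variables stay in $\ker J$, so $v=Uq$ and $\hat v=U\hat q$ for unique $q,\hat q\in\ker J$.

The state $z=(y,q,u,\hat q)$ lies in the complexification $\cZ$ of
\[
\cZ_\R:=\R^{Nd}\times\ker J\times\R^{Nd}\times\ker J,\qquad n:=\dim\cZ_\R\le4Nd .
\]
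Its \emph{slow part} is $z^\slow:=(Jy,0,0,0)$ and its \emph{fast part} is $z^\fast:=z-z^\slow$. Put $Bz:=y+\theta u$, and write \eqref{eq:S} as $S(z)=F(Bz)+\frac\alpha2z^THz$ with $H$ real symmetric. Let $M:=\operatorname{diag}(I,-I,-I,I)$ and $M^{1/2}:=\operatorname{diag}(I,\ii I,\ii I,I)$. With $g^{(k)}=\widetilde G_k(x^{(k)})$, the recursion \eqref{eq:alg} reads
\begin{equation}\label{eq:chain}
z_{k+1}=z_k-\eta\omega_k\widetilde b_k(z_k)+\mathsf n_k,\qquad
\widetilde b_k(z):=\alpha MHz+MB^T\widetilde G_k(Bz).
\end{equation}
Here $\mathsf n_k:=\sqrt{2\eta\tau_k}M^{1/2}w_k$, with $w_k$ standard Gaussian on $\cZ_\R$. If $Bz\in\T_r^N$, then $\E\widetilde b_k(z)=M\nabla S(z)$. We write $\cP$ for the transition operator, and set
\[
\lambda:=\frac{\alpha\gamma}{24},\qquad
\rho_0^2:=\frac{pNd}{\alpha\gamma},\qquad
\rho^2:=\frac{p^3Nd}{\alpha\gamma}+\eta p(L^2+\gamma^{-2})\Lambda,\qquad
r_0:=\min\{r,1/L\}.
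\]
We use two sets of conditions, with $C_0$ a large universal constant:
\begin{align}
&p\ge2,\qquad \alpha\gamma\ge C_0\theta^2L^2,\qquad C_0\eta\alpha p\le1;\label{H1}\\
&p\ge8,\qquad \alpha\gamma\ge C_0\theta^2L^2pNd,\qquad C_0\theta\rho\le r.\label{H2}
\end{align}
The constants $C$ in the lemmas do not depend on $C_0$ once it is large enough. We choose $C_0$ first, then $C_1$, then $C_2$. Under \eqref{H1}, the algorithm starts from a point with $|z_0|\le D_0$. Under \eqref{H2}, $\theta\rho_0\le r_0/\sqrt{C_0}$.

\subsubsection{Uniform $L^p$ bounds on the iterates and their imaginary parts}

We start from a known inequality; see \cite{Pin94}.

\begin{lemma}\label{lem:mart}
If $p\ge2$ and $X,Y$ are random vectors in a Euclidean space with $\E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.
\end{lemma}

The next lemma says that a perturbation of the fast part dies quickly and leaves only a small trace in the slow part.

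\begin{lemma}\label{lem:contract}
Assume \eqref{H1}. Let $z_k,z_k'$ solve \eqref{eq:chain} with the same randomness, from starting points independent of it. Put $m=\|(z_0-z_0')^\slow\|_p$ and $e=\|(z_0-z_0')^\fast\|_p$. Then
\[
\|z_k-z_k'\|_p\le C(1-\eta/4)^k\big(m+e/\sqrt\lambda\big)+C(1-\eta\lambda)^ke\le C(1-\eta/4)^k\|z_0-z_0'\|_p .
\]
\end{lemma}

\begin{lemma}\label{lem:imag}
Assume \eqref{H1}. If $z_0$ is real, $z_0^\fast=0$ and $\|z_0\|_p\le\sqrt\Lambda$, then $\|z_k\|_p\le C\sqrt\Lambda$ and $\|\im z_k\|_p\le C\rho$ for all $k$.
\end{lemma}

By Lemma~\ref{lem:contract}, a power of the transition kernel is a contraction in the $p$-Wasserstein distance. So there is a unique invariant law $\nu$ with finite $p$-th moment, and it satisfies both bounds of Lemma~\ref{lem:imag}. Coupling the algorithm with a stationary chain $z_k^\nu$ gives
\begin{equation}\label{eq:transient}
\|z_k-z_k^\nu\|_p\le C(1-\eta/4)^k\big(D_0+\sqrt\Lambda\big).
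\end{equation}

\subsubsection{A contour integral that represents the Gibbs distribution $\pi$}

The matrix $H$ vanishes on slow vectors. On the fast subspace, let $\mathsf e_j$ be a real orthonormal eigenbasis with eigenvalues $\kappa_j$. By \eqref{eq:diss} below, $\gamma/6\le|\kappa_j|\le2$. For $\xi\in\R^{n-d}$ define
\[
T\xi:=\sum_j\xi_j(\alpha\kappa_j)^{-1/2}\mathsf e_j ,
\]
where the square root is imaginary if $\kappa_j<0$. Then $\alpha(T\xi)^TH(T\xi)=|\xi|^2$.

Let $g_\pi:=\int\nabla F(\mathbf a)\pi(da)$. It lies in $\ker J$ because $\pi(\nabla f)=0$. Define $z^\circ:=(0,q^\circ,0,-\theta q^\circ)$ by $\alpha Uq^\circ=-g_\pi$. Take independent $a\sim\pi$ and $\xi\sim\mathcal N(0,I_{n-d})$, and put
\[
Z:=(\mathbf a,0,0,0)+z^\circ+T\xi,\qquad
\mathsf w(a,w):=\exp\big(f(a)-F(\mathbf a+w)+g_\pi^Tw\big)\quad(w\in\T_r^N).
\]
Let $\chi(\xi)\in[0,1]$ be $1$-Lipschitz, equal to $1$ for $|\xi|\le\sqrt n+\sqrt{2p}$ and to $0$ for $|\xi|\ge\sqrt n+\sqrt{2p}+1$. Gaussian concentration gives $\mathbb P(\chi(\xi)\ne1)\le e^{-p}$. Define
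\[
\cI(\Phi):=\E\big[\chi(\xi)\,\mathsf w(a,BT\xi)\,\Phi(Z)\big].
\]
Direct substitution gives $S(Z)=F(\mathbf a+BT\xi)-g_\pi^TBT\xi+|\xi|^2/2$. Hence $\cI(\Phi)$ is a constant multiple of $\int_{\mathcal C}\chi e^{-S}\Phi$, where $\mathcal C$ is the real affine space over which $Z$ ranges.

For measurable $h:\R^d\to[-1,1]$, define the entire function
\[
\phi_h(y):=(2\pi s^2)^{-d/2}\int_{\R^d}h(x)\,e^{-(x-y)^T(x-y)/(2s^2)}dx .
\]

\begin{lemma}\label{lem:contour}
Assume \eqref{H1} and \eqref{H2}.

(i) We have $\|\mathbf a\|_p\le\sqrt\Lambda$ and $\|Z^\fast\|_p\le C\rho_0$. On the support of $\chi$, $|T\xi|\le C\rho_0$ and $|BT\xi|\le r_0/4$. For each fixed $|w|\le r_0$, $\|\mathsf w(a,w)\|_4\le C$.

(ii) If $\phi$ is holomorphic and $1$-Lipschitz on $\T_r$, then $|\cI(\phi((Bz)_i))-\pi(\phi)|\le C(|\phi(0)|+\sqrt d)e^{-p}$.

(iii) If $\theta^2\ge N$, then $|\cI(\phi_h(y_i))-\pi(h)|\le Ce^{-p}$.
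\end{lemma}

\subsubsection{Distance between the invariant law and the contour integral}

Because of the safeguard, $\cP$ does not preserve holomorphy exactly. We therefore need a stable form of \eqref{eq:omega}.

\begin{lemma}\label{lem:omega}
Let $\omega'=te^{\ii\vartheta'}$ with $(t,\vartheta')$ uniform on $[0,2]\times[-\pi,\pi]$. For every smooth $\varphi:\mathbb C\to\mathbb C$,
\[
|\E\varphi(\omega)-\varphi(0)-\partial\varphi(0)|\le C\,\E\big[|\bar\partial\varphi(\omega')|+|\nabla\bar\partial\varphi(\omega')|\big].
\]
\end{lemma}

The following is the key technical result.

\begin{theorem}\label{thm:key}
There is a universal $C_3$ such that the following holds under \eqref{H1} and \eqref{H2}. If $\Phi:\cZ\to\mathbb C$ is $1$-Lipschitz and holomorphic on $\{|\im z|<C_3\rho\}$, then
\[
|\nu(\Phi)\,\cI(1)-\cI(\Phi)|\le C\rho\,\eta^{-2}e^{-p/4}.
\]
\end{theorem}

\subsubsection{Completing the proofs}

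In both theorems, $\eta^{-1}$, $\Lambda$ and $\rho$ are bounded by a fixed polynomial in $p$ and $\Upsilon$. For $C_2$ large, each prefactor made of these quantities below is thus at most $e^{p/100}$. Since $\rho^2\ge\eta\Lambda$, \eqref{eq:transient} gives
\begin{equation}\label{eq:late}
\|z_k-z_k^\nu\|_p\le e^{-p}\rho\qquad\text{for }k\ge8\eta^{-1}(p+\log(1+D_0)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Using $L^2+\gamma^{-2}\le2L^2\gamma^{-2}$, the choice \eqref{eq:params} gives $\rho^2\le2p^3Nd/(\alpha\gamma)$. Therefore
\[
\theta^2\rho^2\le2r^2/C_1,\qquad p\rho^2\le2s^2/C_1 ,
\]
and \eqref{H1}, \eqref{H2} and $\theta^2\ge N$ hold.

Fix a measurable $h:\R^d\to[-1,1]$. With $t=\im y/s$ and $\Gamma\sim\mathcal N(0,I_d)$,
\[
\phi_h(y)=e^{|t|^2/2}\,\E\big[h(\re y+s\Gamma)e^{\ii t^T\Gamma}\big],\qquad
\re\phi_h(y)=\frac{\E[h(\re y+s\Gamma)\cos(t^T\Gamma)]}{\E\cos(t^T\Gamma)} .
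\]
So $|\phi_h|\le e^2$ on $\T_{2s}$. By Cauchy's estimate, $\Phi(z):=\phi_h(\Pi_sy_i)$ is bounded and $(C/s)$-Lipschitz. For $C_1$ large, it equals $\phi_h(y_i)$ on $\{|\im z|<C_3\rho\}$ and on the support of $\cI$. Theorem~\ref{thm:key}, Lemma~\ref{lem:contour}(iii) for $h$ and for $1$, and \eqref{eq:late} yield
\[
|\E\Phi(z_k)-\pi(h)|\le C\eta^{-2}e^{-p/4}.
\]

The conditional mean of $h(X_i^{(k)})$ given $z_k$ is the ratio above with $\cos_+$ in place of $\cos$. If $|t|^2\le1/p$, then
\[
\E\cos(t^T\Gamma)\ge\tfrac12,\qquad \E\cos(t^T\Gamma)_-\le\mathbb P(|t^T\Gamma|>\pi/2)\le2e^{-p},
\]
so the two ratios differ by at most $Ce^{-p}$. By Lemma~\ref{lem:imag}, \eqref{eq:late} and Markov's inequality, the event $|t|^2>1/p$ has probability at most $(C\rho\sqrt p/s)^p\le e^{-p}$. Hence
\[
|\E h(X_i^{(k)})-\pi(h)|\le C\eta^{-2}e^{-p/4}\le e^{-p/5},
\]
which proves the total variation bound.

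The kept $\Gamma$ has density at most four times the Gaussian density, and $s\le1$. So $X_i^{(k)}$ has $L^4$ norm at most $C\sqrt\Lambda$, as does a sample from $\pi$. A maximal coupling and the Cauchy--Schwarz inequality give $\mathcal W_2\le C\sqrt\Lambda\,e^{-p/20}\le e^{-p/25}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Here $\rho^2\le2r^2/C_1$, and \eqref{H1} and \eqref{H2} hold. We may assume $\phi(0)=0$. The function $\Phi(z):=\phi(\Pi_r(Bz)_i)$ is $\sqrt2$-Lipschitz and holomorphic on $\{|\im z|<C_3\rho\}$, and $|\nu(\Phi)|\le C\sqrt\Lambda$. Theorem~\ref{thm:key}, Lemma~\ref{lem:contour}(ii) for $\phi$ and for $1$, and \eqref{eq:late} bound the error by $C\rho\eta^{-2}e^{-p/4}+C\sqrt{d\Lambda}\,e^{-p}$.

Outside $\T_r$, $\phi(x_i^{(k)})$ is understood as $\phi(\Pi_rx_i^{(k)})$. Any other $1$-Lipschitz extension changes the expectation by at most $C\rho e^{-p/2}$, by Lemma~\ref{lem:imag} and Markov's inequality. In either case the total is at most $e^{-p/5}$.
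\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Define
\begin{equation}\label{eq:ops}
\mathcal R\Psi(z):=\E\Psi(z+\mathsf n_0),\qquad
\cL\psi:=\operatorname{tr}(M\partial^2\psi)-(M\nabla S)^T\partial\psi .
\end{equation}
Let $\mathcal D$ be the sum of the second directional derivatives along $M^{1/2}\mathsf e$, where $\mathsf e$ runs over a real orthonormal eigenbasis of $M$. Then $\mathcal R=\int_0^\infty e^{-t}e^{t\eta\mathcal D}dt$. For smooth $\Psi$ whose derivatives have polynomial growth, integration by parts in $t$ shows that $\psi=\mathcal R\Psi$ satisfies $\psi-\eta\mathcal D\psi=\Psi$. Therefore
\begin{equation}\label{eq:onestep}
\cP\Psi(z)-\Psi(z)=\E\psi\big(z-\eta\omega\widetilde b(z)\big)-\psi(z)+\eta\mathcal D\psi(z).
\end{equation}
Now let $r=\infty$. If $\Psi$ is a holomorphic polynomial of degree at most $p$, then so are $\psi$ and $\cP\Psi$. By \eqref{eq:omega}, the right side of \eqref{eq:onestep} equals $\eta\cL\psi$.

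The function $S$ is a quadratic form. Consider the system $(\nabla^2S)z=B^Tc$ and put $x=Bz$. It reads
\[
Uy=Uu=0,\qquad (\nabla^2F)x+\alpha Uq=c,\qquad \theta(\nabla^2F)x-\alpha u-\alpha U\hat q=\theta c .
\]
Applying $J$ to the last two equations gives $u=0$ and $x_i=(\nabla^2f)^{-1}\sum_jc_j$ for every $i$. For $c=0$ we get $z=0$, so $\nabla^2S$ is invertible.

Let $Z_*$ be a centered complex Gaussian vector with $\E Z_*Z_*^T=(\nabla^2S)^{-1}$. By the last computation, $\E(BZ_*)_i(BZ_*)_i^T=(\nabla^2f)^{-1}$. Wick's formula then gives $\E\Psi(Z_*)=\pi(\phi)$ for $\Psi(z):=\phi((Bz)_i)$. Gaussian integration by parts gives $\E\cL\psi(Z_*)=0$ for every holomorphic polynomial $\psi$. Hence $\E\cP^k\Psi(Z_*)=\pi(\phi)$ for all $k$.

By Lemma~\ref{lem:contract}, $\cP^k\Psi\to\nu(\Psi)$ pointwise. The degrees are bounded, so the coefficients converge too, and $\nu(\Psi)=\pi(\phi)$. The stated rate follows from \eqref{eq:transient}, H\"older's inequality and $|\phi(x)-\phi(x')|\le C_\phi|x-x'|(1+|x|+|x'|)^{p-1}$. \qed

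\subsection{Proof of Proposition~\ref{prop:comparison}}

(a) The $j$-th query, at a point $x$, returns $x-(m-\varsigma\xi_j)$ with $\xi_j$ standard Gaussian. By induction,
\[
X=X_0+\sum_{j\le NK}c_j(m-\varsigma\xi_j),
\]
where $(X_0,c)$ is real, is independent of $(\xi_j)$, and has a law that does not depend on $(m,\varsigma)$. The target is $\mathcal N(m,1/N)$. Comparing the means for the two values of $m$ gives $\E\sum_jc_j\ge1-2\ep\sqrt N\ge\frac12$. Comparing the second moments for the two values of $\varsigma$, at $m=0$, gives
\[
\frac{\sigma^2}{4NK}\le\sigma^2\,\E\sum_jc_j^2\le(N^{-1/2}+\ep)^2-(N^{-1/2}-\ep)^2=\frac{4\ep}{\sqrt N}.
\]

(b) Take $\varsigma=\sigma>0$. The output is a randomized function of $NK$ independent $\mathcal N(m,\sigma^2)$ variables. The $\chi^2$ divergence between their laws for the two values of $m$ is $e^{K/\sigma^2}-1$. The two means of $X$ differ by at least $\frac12N^{-1/2}$. The Cauchy--Schwarz inequality gives $\frac1{4N}\le\frac2N(e^{K/\sigma^2}-1)$, so $K\ge\sigma^2\log(9/8)\ge\sigma^2/9$. \qed

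\section{Examples}\label{sec:examples}

We check the assumptions, in the original units, for the two models used in the experiments of \cite{GIWZ24}. Agent $i$ has feature vectors $c_1,\dots,c_{n_i}$ of norm at most $c$, and the prior contributes $\frac\mu2x^Tx$ to $f_i$. Mini-batches are drawn uniformly and may have size one. There are finitely many of them, so $\sigma<\infty$.

\subsection{Bayesian linear regression}
For $f_i(x)=\frac12\sum_j(c_j^Tx-t_j)^2+\frac\mu2x^Tx$, the assumptions hold with $r=\infty$ and $L=\mu+c^2\max_in_i$. One may replace $\mu$ by the smallest eigenvalue of the local Hessians. All three theorems apply.

\subsection{Bayesian logistic regression}
Absorbing the labels into the features, $f_i(x)=\sum_j\ell(c_j^Tx)+\frac\mu2x^Tx$ with $\ell(t)=\log(1+e^{-t})$. For $|\im t|\le\pi/2$, the number $1/\ell''(t)=2+2\cosh t$ has real part at least $2$. Equivalently, $|\ell''(t)-\frac14|\le\frac14$. Let $r=\pi/(2c)$, $L=\mu+\frac14c^2\max_in_i$ and $Q=\frac14\sum_jc_jc_j^T\preceq(L-\mu)I$. For $x\in\T_r$ and complex unit vectors $e,e'$, the Cauchy--Schwarz inequality gives
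\[
|\overline e^T(\nabla^2f_i(x)-LI)e'|\le\tfrac14\sum_j|c_j^Te||c_j^Te'|+|\overline e^T((L-\mu)I-Q)e'|\le L-\mu .
\]
Each mini-batch Hessian has norm at most $2L$. So Theorems~\ref{thm:main} and~\ref{thm:moments} apply.

\section{Conclusion}

EXTRA has a sampling counterpart whose bias vanishes to all orders. Imaginary dual noise cancels the network bias. A random phase in the stepsize, together with Laplace noise, cancels the mini-batch and discretization biases. A local output step returns real samples. We have not optimized the exponents or the polynomial factors, and we report no numerical experiments. Non-convex potentials and time-varying networks remain open.

\appendix

\section{Proof of the Key Technical Result}

We prove Theorem~\ref{thm:key}. Put $\Phi_k:=\cP^k\Phi$. By Lemma~\ref{lem:contract}, $\Phi_k$ is $\ell_k$-Lipschitz with $\ell_k:=C(1-\eta/4)^k$. Since $\nu(\Phi_k)=\nu(\Phi)$, we have $|\Phi_k(z)-\nu(\Phi)|\le\ell_k(|z|+C\sqrt\Lambda)$. Hence $\cI(\Phi_k)\to\nu(\Phi)\cI(1)$. It suffices to prove
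\begin{equation}\label{eq:goal}
|\cI(\Phi_{k+1})-\cI(\Phi_k)|\le C\ell_k\sqrt{n(k+1)}\,\rho\,e^{-p/4},
\end{equation}
because $\sum_k\ell_k\sqrt{k+1}\le C\eta^{-3/2}$ and $n\le1/\eta$.

\paragraph{Step 1: the chain rarely leaves the region of holomorphy.}
Let $\delta:=\rho e^{-p/4}/\sqrt n$, and let $\mathsf g$ be standard Gaussian on $\cZ\cong\R^{2n}$. Let $\widetilde b$, $\mathsf n$, $\omega'$, $\mathsf g$ and $Z$ be independent, with $\omega'$ as in Lemma~\ref{lem:omega}. Lemma~\ref{lem:contour}(i), \eqref{eq:basic} below and $\eta\theta^2L^2\le1$ give
\begin{equation}\label{eq:small}
\|\eta\widetilde b(Z)\|_p\le C\eta\big(\alpha\rho_0+\theta L\sqrt\Lambda\big)\le C\rho,\qquad
\|\mathsf n\|_p+\|\delta\mathsf g\|_p\le C\rho .
\end{equation}
So both $Z+\mathsf n+\delta\mathsf g$ and $Z-\eta\omega'\widetilde b(Z)+\mathsf n+\delta\mathsf g$ are within $C\rho$ of $(\mathbf a,0,0,0)$ in $L^p$. By Lemmas~\ref{lem:contract} and~\ref{lem:imag}, a chain started from either point satisfies $\|\im z_j\|_p\le C\rho$ for all $j$. We take $C_3$ to be three times this constant.

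Let $\mathfrak p(z)$ be the probability that the chain started at $z$ has $|\im z_j|\ge C_3\rho$ for some $0\le j\le k$. Put $\mathfrak d(z):=(\E\,\mathfrak p(z+\mathsf n+\delta\mathsf g))^{1/2}$. Markov's inequality and a union bound give
\begin{equation}\label{eq:defect}
\|\mathfrak d(Z)\|_2+\|\mathfrak d(Z-\eta\omega'\widetilde b(Z))\|_2\le2\sqrt{k+1}\,e^{-p/2}.
\end{equation}

\paragraph{Step 2: $\Phi_k$ is almost holomorphic.}
For $C_0\ge2C_3$, the inequality $|\im z|<C_3\rho$ implies $|\im(Bz)_i|<r$ for all $i$. One step of the chain is therefore holomorphic at such points. Fix $z$ and a unit vector $e$, and let $\widetilde\Phi$ be the random function $z_0\mapsto\Phi(z_k)$. Consider, for real $t\ne0$,
\[
t^{-1}\big(\widetilde\Phi(z+te)-\widetilde\Phi(z)\big)+\ii t^{-1}\big(\widetilde\Phi(z+\ii te)-\widetilde\Phi(z)\big).
\]
By Lemma~\ref{lem:contract}, this has $L^2$ norm at most $2\ell_k$. Outside an event of probability $\mathfrak p(z)$, the function $\widetilde\Phi$ is holomorphic near $z$, and the expression tends to $0$ as $t\to0$. If $\Phi_k$ is differentiable at $z$, its expectation tends to $2\overline e^T\bar\partial\Phi_k(z)$. Uniform integrability and the Cauchy--Schwarz inequality give $|\bar\partial\Phi_k|\le\ell_k\mathfrak p^{1/2}$ almost everywhere.

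Let $\Psi(z):=\E\Phi_k(z+\delta\mathsf g)$ and $\psi:=\mathcal R\Psi$, with $\mathcal R$ from \eqref{eq:ops}. Both are smooth and $\ell_k$-Lipschitz, and
\begin{equation}\label{eq:moll}
\sup|\Psi-\Phi_k|\le\ell_k\delta\sqrt{2n}.
\end{equation}
We have $\bar\partial\psi(z)=\E\,\bar\partial\Phi_k(z+\mathsf n+\delta\mathsf g)$. Differentiating in a unit direction $e$ inserts the factor $\langle e,\mathsf g\rangle/\delta$ in this expectation. Hence
\begin{equation}\label{eq:dbar}
|\bar\partial\psi|\le\ell_k\mathfrak d,\qquad |\nabla_e\bar\partial\psi|\le\ell_k\mathfrak d/\delta .
\end{equation}

\paragraph{Step 3: one step of the chain.}
We compare the right side of \eqref{eq:onestep} with $\eta\cL\psi$. The second directional derivatives along a real basis vector $\mathsf e$ and along $\ii\mathsf e$ are
\[
\partial_{\mathsf e}^2+(2\partial_{\mathsf e}+\bar\partial_{\mathsf e})\bar\partial_{\mathsf e}
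\qquad\text{and}\qquad
-\partial_{\mathsf e}^2+(2\partial_{\mathsf e}-\bar\partial_{\mathsf e})\bar\partial_{\mathsf e}.
\]
So \eqref{eq:dbar} gives $|\mathcal D\psi-\operatorname{tr}(M\partial^2\psi)|\le Cn\ell_k\mathfrak d/\delta$. For the drift, condition on $\widetilde b=\widetilde b(z)$ and apply Lemma~\ref{lem:omega} to $\varphi(w)=\psi(z-w\eta\widetilde b)$, for which $\partial\varphi(0)=-\eta\widetilde b^T\partial\psi(z)$. If $Bz\in\T_r^N$, then $\E\widetilde b=M\nabla S(z)$, and we obtain
\[
|\cP\Psi-\Psi-\eta\cL\psi|(z)\le C\ell_k\left\{\frac{\eta n}{\delta}\,\mathfrak d(z)+\E\left[\Big(|\eta\widetilde b|+\frac{|\eta\widetilde b|^2}{\delta}\Big)\mathfrak d(z-\eta\omega'\widetilde b)\right]\right\}.
\]
This applies on the support of $\cI$. We use H\"older's inequality with the weight in $L^4$, $\eta\widetilde b$ in $L^8$ and $\mathfrak d$ in $L^2$. By \eqref{eq:small}, \eqref{eq:defect}, $\eta n\le C\rho^2$ and $\delta\le\rho$,
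\begin{equation}\label{eq:step3}
|\cI(\cP\Psi-\Psi-\eta\cL\psi)|\le C\ell_k\,\frac{\rho^2}{\delta}\sqrt{k+1}\,e^{-p/2}.
\end{equation}

\paragraph{Step 4: integration by parts on the contour.}
Complete $(\mathsf e_j)$ to an orthonormal basis of $\cZ_\R$ with slow vectors, and put $V:=M\partial\psi$. In this basis, $e^{-S}\cL\psi=\sum_j\partial_j(e^{-S}V_j)$. The tangent directions of $\mathcal C$ are $c_j\mathsf e_j$ with $c_j\in\{1,\ii\}$, and the derivative along $c_j\mathsf e_j$ is $D_j:=c_j\partial_j+\overline{c_j}\,\bar\partial_j$. Since $S$ is holomorphic near the support of $\cI$,
\[
\partial_j(e^{-S}V_j)=\overline{c_j}\,D_j(e^{-S}V_j)-\overline{c_j}^{\,2}e^{-S}\bar\partial_jV_j .
\]
Multiply by $\chi$ and integrate over $\mathcal C$. In the first term we move $D_j$ onto $\chi$. There is no boundary term, since $\chi$ has compact support in $\xi$ and $e^{-S}$ has Gaussian decay in $a$. As a function on $\mathcal C$, $\chi$ has gradient at most $\sqrt{2\alpha}$, and this gradient vanishes outside a set of $\xi$ of probability at most $e^{-p}$. The second term is controlled by \eqref{eq:dbar} and \eqref{eq:defect}. Since $\eta\sqrt\alpha\le\rho$, we get
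\begin{equation}\label{eq:step4}
\eta|\cI(\cL\psi)|\le C\ell_k\Big(\eta\sqrt\alpha\,e^{-p}+\frac{\eta n}{\delta}\sqrt{k+1}\,e^{-p/2}\Big)\le C\ell_k\,\frac{\rho^2}{\delta}\sqrt{k+1}\,e^{-p/2}.
\end{equation}
The bound \eqref{eq:moll} also holds for $\cP\Psi-\Phi_{k+1}$. Combining it with \eqref{eq:step3}, \eqref{eq:step4} and the value of $\delta$ proves \eqref{eq:goal}. \qed

\section{Proofs of Technical Lemmas}

We first record some elementary bounds. If $x$ has a $\kappa$-strongly log-concave density on $\R^l$ with mode $0$, integration by parts gives $\kappa\E|x|^p\le(l+p-2)\E|x|^{p-2}$. Hence
\begin{equation}\label{eq:lcmoment}
\|x\|_p^2\le(l+p-2)/\kappa .
\end{equation}
Both $\Pi_r$ and $\mathrm{Id}-\Pi_r$ are $1$-Lipschitz, and $\|\tau\|_{p/2}\le p$. Therefore
\begin{equation}\label{eq:basic}
\widetilde G\text{ is $3L$-Lipschitz},\qquad \|\widetilde G(0)\|_p\le\sqrt\Lambda,\qquad \|\mathsf n\|_p^2\le C\eta p^2Nd .
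\end{equation}
Let $G:=\E\widetilde G$. Its $i$-th block satisfies $G_i(x_i)-Lx_i=(\nabla f_i-L\,\mathrm{Id})(\Pi_rx_i)$, which is $(L-1)$-Lipschitz by Assumption~\ref{ass:f}. So
\begin{equation}\label{eq:monotone}
\langle x-x',G(x)-G(x')\rangle\ge|x-x'|^2\qquad\text{on all of }\mathbb C^{Nd}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mart}}
We may assume $0<\|X\|_p<\infty$ and $\|Y\|_p<\infty$. The convex function $\varphi(t):=\E|X+tY|^p$ has $\varphi'(0)=0$, so it is positive. By H\"older's inequality, $\varphi''\le p(p-1)\varphi^{1-2/p}\|Y\|_p^2$. Thus $(\varphi^{2/p})''\le\frac2p\varphi^{2/p-1}\varphi''\le2(p-1)\|Y\|_p^2$. Integrate twice. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}
Put $A:=MH$, so that $Az=(\cU y+Uq,\,-Uy,\,u+U\hat q,\,-Uu)$. This map vanishes on slow vectors and takes fast values. On the fast subspace we use the Euclidean norm
\[
|z|_*^2:=|z|^2+\langle y,Uq\rangle+\langle u,U\hat q\rangle,\qquad \tfrac12|z|^2\le|z|_*^2\le\tfrac32|z|^2 .
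\]
Both blocks of $A$ have the form $(y,q)\mapsto(Qy+Uq,-Uy)$ with $Q\in\{\cU,I\}$. Such a block contributes to $\langle z,Az\rangle_*$ the amount
\[
\langle y,Qy\rangle-\tfrac12|Uy|^2+\tfrac12|Uq|^2+\tfrac12\langle Uq,Qy\rangle\ge\tfrac14\big(\langle y,Qy\rangle+|Uq|^2\big),
\]
because $|Uy|^2$ and $|Qy|^2$ are at most $\langle y,Qy\rangle$. Let $\mathsf D(z):=|Uy|^2+|Uq|^2+|u|^2+|U\hat q|^2$. For fast $z$ we get
\begin{equation}\label{eq:diss}
\langle z,Az\rangle_*\ge\tfrac14\mathsf D(z),\qquad |Az|^2\le3\mathsf D(z),\qquad \gamma|z|^2\le\mathsf D(z)\le|z|^2 .
\end{equation}
For a fixed fast $z$, Lemma~\ref{lem:mart}, $|\omega-1|\le3$ and \eqref{H1} give
\begin{equation}\label{eq:fastlin}
\big\||z-\eta\alpha\omega Az|_*\big\|_p^2\le|z|_*^2-\big(\tfrac12\eta\alpha-41p\eta^2\alpha^2\big)\mathsf D(z)\le(1-2\eta\lambda)^2|z|_*^2 .
\end{equation}
Next, fix $x\in\mathbb C^{Nd}$ and a consensus vector $c$, and put $\Delta:=J(\widetilde G(x+c)-\widetilde G(x))$. Then $|\Delta|\le3L|c|$, and $\langle c,\E[\omega\Delta]\rangle\ge|c|^2$ by \eqref{eq:monotone}. Lemma~\ref{lem:mart} gives
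\begin{equation}\label{eq:slowlin}
\|c-\eta\omega\Delta\|_p^2\le(1-2\eta+81p\eta^2L^2)|c|^2\le(1-\eta/2)^2|c|^2 .
\end{equation}

Let $m_k:=\|(z_k-z_k')^\slow\|_p$, $e_k:=\||(z_k-z_k')^\fast|_*\|_p$ and $\beta:=12\theta L$. By \eqref{H1}, $\beta\le\sqrt\lambda/8$. We apply \eqref{eq:slowlin} and \eqref{eq:fastlin} conditionally on the past, and bound the remaining terms by Minkowski's inequality. Using $|Bz^\fast|\le2\theta|z^\fast|_*$, $|\omega|=2$ and \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:twoscale}
\begin{aligned}
m_{k+1}&\le(1-\eta/2)m_k+\eta\beta e_k,\\
e_{k+1}&\le(1-2\eta\lambda)e_k+\eta\beta(m_k+2\theta e_k)\le(1-\eta\lambda)e_k+\eta\beta m_k .
\end{aligned}
\end{equation}
It follows that $m_k+e_k/\sqrt\lambda$ shrinks by a factor of at most $1-\eta/4$ at each step. Inserting this into the second line gives
\[
e_k\le(1-\eta\lambda)^ke_0+\frac{\beta}{\lambda-1/4}(1-\eta/4)^k\big(m_0+e_0/\sqrt\lambda\big).
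\]
The lemma follows from the equivalence of the two norms. \qed

\subsection{Proof of Lemma~\ref{lem:imag}}
Now let $m_k:=\|z_k^\slow\|_p$ and $e_k:=\||z_k^\fast|_*\|_p$. We compare the drift step from $z_k$ with the drift step from $0$ by \eqref{eq:twoscale}, and then add $\mathsf n_k$ by Lemma~\ref{lem:mart}. With \eqref{eq:basic}, this gives
\begin{align*}
m_{k+1}^2&\le\big((1-\eta/2)m_k+\eta\beta e_k+2\eta\sqrt\Lambda\big)^2+C\eta\Lambda,\\
e_{k+1}^2&\le\big((1-\eta\lambda)e_k+\eta\beta m_k+\eta\beta\sqrt\Lambda\big)^2+C\eta\Lambda .
\end{align*}
Let $R:=C'\sqrt\Lambda$ with $C'\ge16$. If $m_k\le R$ and $e_k\le R/\sqrt\lambda$, the right sides are at most $(1-\eta/4)R^2+C\eta\Lambda$ and $(1-\eta\lambda/2)R^2/\lambda+C\eta\Lambda$. For $C'$ large, both bounds therefore hold for all $k$ by induction. Since $\theta\le\sqrt\lambda$, we conclude that
\begin{equation}\label{eq:moments}
\|z_k\|_p\le C\sqrt\Lambda,\qquad \|z_k^\fast\|_p\le C\sqrt{\Lambda/\lambda},\qquad \|\widetilde G_k(Bz_k)\|_p\le CL\sqrt\Lambda .
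\end{equation}

Let $\varsigma_j$ consist of $\omega_j$ and the $q$ and $u$ components of $w_j$. Let $\mathcal G$ be generated by $z_0$ and all the other randomness. Conjugating every $\omega_j$ and negating these components preserves the law of $(\varsigma_j)$. It also conjugates the trajectory, since $\widetilde G(\overline x)=\overline{\widetilde G(x)}$. Hence $\E[\im z_k\mid\mathcal G]=0$.

Revealing $\varsigma_0,\dots,\varsigma_{k-1}$ one at a time writes $\im z_k$ as a sum of martingale differences. Let $z^{[j]}$ be the trajectory in which $\varsigma_j$ is replaced by an independent copy. The $j$-th difference is a conditional expectation of $\im(z_k-z_k^{[j]})$. By Lemma~\ref{lem:mart},
\[
\|\im z_k\|_p^2\le p\sum_{j<k}\|z_k-z_k^{[j]}\|_p^2 .
\]
The resampled noise components are fast. By \eqref{eq:basic} and \eqref{eq:moments}, the slow and fast parts of $z_{j+1}-z_{j+1}^{[j]}$ have $L^p$ norms at most
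\[
m:=C\eta L\sqrt\Lambda,\qquad e:=C\big(\eta\alpha\sqrt{\Lambda/\lambda}+\eta\theta L\sqrt\Lambda+p\sqrt{\eta Nd}\big).
\]
We apply the first bound of Lemma~\ref{lem:contract} from time $j+1$ and sum the geometric series:
\[
\|\im z_k\|_p^2\le Cp\Big(\frac{m^2}{\eta}+\frac{e^2}{\eta\lambda}\Big)\le Cp\Big(\eta L^2\Lambda+\frac{\eta\Lambda}{\gamma^2}+\frac{p^2Nd}{\lambda}\Big)\le C\rho^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:contour}}
(i) The measure $\pi$ is $N$-strongly log-concave with mode $0$. So \eqref{eq:lcmoment} gives $\|\mathbf a\|_p^2\le d+p-2\le\Lambda$ and $|g_\pi|\le2L\sqrt d$. Hence $|z^\circ|\le C\theta L\sqrt d/(\alpha\sqrt\gamma)\le C\rho_0$. The bounds on $T\xi$ follow from $\|T\|^2\le6/(\alpha\gamma)$ and $\theta\rho_0\le r_0/\sqrt{C_0}$.

For $|w|\le r_0$, Taylor's formula and $\|\nabla^2F\|\le2L$ give
\[
|\mathsf w(a,w)|\le\exp\big(-(\nabla F(\mathbf a)-g_\pi)^T\re w+1\big).
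\]
The first term in the exponent has mean zero and is $2\sqrt N$-Lipschitz in $a$. By the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter~5]{BGL14}, a centered $\ell$-Lipschitz function $\psi$ satisfies $\pi(e^\psi)\le e^{\ell^2/(2N)}$. This bounds $\|\mathsf w(a,w)\|_4$.

\medskip
For (ii) and (iii) we use three facts. First, write $T\xi=(Y,\cdot,Y',\cdot)$, so that $BT\xi=Y+\theta Y'$. The matrix $\E(T\xi)(T\xi)^T$ is the inverse of $\alpha H$ on the fast subspace. On an eigenspace of $U$ with eigenvalue $\upsilon>0$, $H$ consists of the blocks
\[
\begin{pmatrix}\upsilon^2&\upsilon\\ \upsilon&0\end{pmatrix}
\qquad\text{and}\qquad
-\begin{pmatrix}1&\upsilon\\ \upsilon&0\end{pmatrix},
\]
whose inverses have upper left entry $0$. On the consensus part of $u$, $H=-I$. Therefore
\begin{equation}\label{eq:pseudo}
\E YY^T=0,\qquad \E YY'^T=0,\qquad \E Y'Y'^T=-J/\alpha .
\end{equation}

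Second, let $\Xi$ be a centered complex Gaussian vector with $\E\,\Xi\Xi^T=0$. Then $e^{\ii t}\Xi$ has the same law as $\Xi$ for all real $t$. If $\varphi$ is bounded and holomorphic on $\{|w|<r_0\}$, the mean value property gives
\begin{equation}\label{eq:meanvalue}
\E\big[\varphi(\Xi)1_{|\Xi|<r_0}\big]=\varphi(0)\,\mathbb P(|\Xi|<r_0).
\end{equation}

Third, the density $\pi(a)\mathsf w(a,w)$ is a holomorphic function of $\mathbf a+w$ alone, with Gaussian decay in the real directions. By Cauchy's theorem, we may shift $a$ by a complex vector in the integrals below, as long as the arguments stay in the tubes.

\medskip
(ii) Write $JBT\xi=1_N\otimes c$ and $\Xi:=(I-J)BT\xi$. Shifting $a$ by $-c$ gives
\[
\cI(\phi((Bz)_i))=\E[\chi(\xi)\varphi(\Xi)],\qquad \varphi(w):=\int\mathsf w(a,w)\phi(a+w_i)\pi(da).
\]
By (i), $\varphi$ is holomorphic and bounded by $C(|\phi(0)|+\sqrt d)$ on $\{|w|<r_0\}$. Also $|\Xi|<r_0$ on the support of $\chi$, and $\E\,\Xi\Xi^T=0$ by \eqref{eq:pseudo}. The claim follows from \eqref{eq:meanvalue}, $\varphi(0)=\pi(\phi)$ and $\mathbb P(\chi\ne1)\le e^{-p}$.

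\medskip
(iii) Shift $a$ by $-Y_i$, so that $\phi_h$ is evaluated at real points. Write $\phi_h(a)=\E h(a-s\Gamma)$ with an independent $\Gamma\sim\mathcal N(0,I_d)$, and shift $a$ by $s\Gamma$. This gives $\cI(\phi_h(y_i))=\E[\chi(\xi)\varphi(\Xi)]$, where now
\[
\varphi(w):=\int\mathsf w(a,w)h(a)\pi(da),\qquad \Xi:=Y+\theta Y'-1_N\otimes Y_i+s\,1_N\otimes\Gamma .
\]
By \eqref{eq:pseudo} and the choice of $s$,
\[
\E\,\Xi\Xi^T=(-\theta^2/\alpha+s^2N)J=0 .
\]
Since $\theta^2\ge N$, on the support of $\chi$ we have $|\Xi-s1_N\otimes\Gamma|\le C\theta\rho_0<r_0/2$. Adding a real consensus vector to $w$ does not change $\int|\mathsf w(a,w)|\pi(da)$, so $|\varphi(\Xi)|\le C$ there. Moreover, $|s1_N\otimes\Gamma|=\theta|\Gamma|/\sqrt\alpha\le C\theta\rho_0<r_0/2$ with probability at least $1-e^{-p}$. So $\chi(\xi)$ and $1_{|\Xi|<r_0}$ differ with probability at most $2e^{-p}$. The claim follows from \eqref{eq:meanvalue} and $\varphi(0)=\pi(h)$. \qed

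\subsection{Proof of Lemma~\ref{lem:omega}}
Let $c_j(t)$ and $d_j(t)$ be the $j$-th Fourier coefficients of $\varphi$ and $\bar\partial\varphi$ on the circle of radius $t$. In polar coordinates, $\bar\partial=\frac12e^{\ii\vartheta}(\partial_t+\ii t^{-1}\partial_\vartheta)$, so $(t^{-j}c_j)'=2t^{-j}d_{j+1}$. As $t\to0$, we have $c_0\to\varphi(0)$, $c_1/t\to\partial\varphi(0)$ and $tc_{-1}\to0$. Since $\E\varphi(\omega)=c_0(2)+\frac12c_1(2)+\frac12c_{-1}(2)$,
\[
\E\varphi(\omega)-\varphi(0)-\partial\varphi(0)=\int_0^2\Big(2d_1(t)+\frac{2d_2(t)}{t}+\frac{t\,d_0(t)}{2}\Big)dt .
\]
Both $|d_0(t)|$ and $|d_1(t)|$ are at most the average of $|\bar\partial\varphi|$ on the circle. Integration by parts in $\vartheta$ bounds $|d_2(t)|/t$ by the average of $|\nabla\bar\partial\varphi|$ on the circle. This proves the lemma. \qed

\end{document}
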